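\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\lspan}{span}
\DeclareMathOperator{\ran}{range}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sZ}{\mathsf{Z}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
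\newtheorem{remark}{Remark}

\title{D-MAXDET: A Canonical Decomposition with Uncorrelated\\ Distinctive Sources for Multi-view High-dimensional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard model for multi-view data splits the low-rank signal of each view into a common-source part and a distinctive-source part. For two views, decomposition-based canonical correlation analysis (D-CCA) makes the distinctive parts uncorrelated. For $K\ge3$ views, Shu, Qu and Zhu (2022) sought an interpretable decomposition in which at least one pair of distinctive parts is uncorrelated. Their D-GCCA attains only a stage-wise relaxation, and they left the problem open. We show that no symmetric solution exists if the common factors must be present in every view. If they need only be shared among views, then for each $K$ \emph{exactly one} rule combines the desired orthogonality with five structural requirements, all of which D-CCA meets. This rule, called D-MAXDET, in fact makes every pair of distinctive parts uncorrelated. It is computed from one small determinant maximization, has a principal component interpretation, and recovers the sharing pattern of any factor model in which no view dominates. We also determine its statistical cost. For $K\ge3$ Gaussian signals of rank $r$, the minimax risk from $n$ samples has exact order $\min\{1,\sqrt{Kr/n}\}$, whereas two views admit the rate $r/n$. The rate is retained under high-dimensional noise when the factors are strong, by an estimator that needs only the ranks of the views.
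\end{abstract}

\noindent\textbf{Keywords:} Common and distinctive variation, data integration, determinant maximization, minimax rate, multi-view data.

\section{Introduction}\label{sec:intro}

Many studies record several types of data, or views, on the same objects. Genomic platforms applied to one set of tumors and imaging modalities applied to one cohort are typical cases. A first question about such data is which variation the views have in common and which belongs to one view alone. The usual model writes the centered data matrix $Y_k\in\mathbb{R}^{p_k\times n}$ of the $k$th view as
\begin{equation}\label{model}
Y_k=X_k+E_k=C_k+D_k+E_k,\qquad k=1,\dots,K.
\end{equation}
Here $X_k$ is a low-rank signal, $C_k$ and $D_k$ are its common-source and distinctive-source parts, and $E_k$ is noise. The columns are independent copies of random vectors $y_k=x_k+e_k=c_k+d_k+e_k$.

Model \eqref{model} does not by itself say what $c_k$ and $d_k$ are. JIVE (Lock et al., 2013) and AJIVE (Feng et al., 2018) take the common factors from the intersection of the signal spaces, and recent minimax theory concerns this intersection (Yang and Ma, 2025; Song et al., 2026). Two signals with correlation $0.99$ then have nothing in common. SLIDE (Gaynanova and Li, 2019) has orthogonal and partially shared factors, but it can treat identically distributed signals asymmetrically (Shu, 2024). For $K=2$, D-CCA (Shu et al., 2020) gives a symmetric decomposition with uncorrelated $d_1$ and $d_2$. Its variant D-CDLF (Shu, 2024) is also restricted to two views.

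For $K\ge3$, Shu et al.\ (2022) proposed the following target, which ensures that the distinctive parts retain no factor common to all views.
\begin{enumerate}[label=(O.\arabic*),leftmargin=*]
\item There are two views $j\ne k$ with $\cov(d_j,d_k)=0$.
\end{enumerate}
They observed that the orthogonality between different stages of canonical variables, on which D-CCA rests, is lost with three views. They left open whether (O.1) is compatible with an interpretable common part (their Sections 1 and 2.2.3). Their method, D-GCCA, imposes orthogonality only within each stage, and in their multi-factor simulations no replication had an orthogonal pair (their Table 1). Its uniqueness is proved under a distinct-eigenvalue assumption, and its consistency is proved when several discrete nuisance parameters are known. D-GCCA remains in use (Niu and Luo, 2026), and to our knowledge the problem has remained open.

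The aim of this paper is to solve it. Orthogonality alone is easy, since $d_k=0$ achieves it. The issue is what makes the common part meaningful. We therefore list structural properties of D-CCA, which make sense for any number of views, and determine all rules that have them. Our contributions are as follows.

\begin{itemize}
\item We prove that for $K\ge3$ no symmetric rule satisfies (O.1) with the same common factors in every view (Theorem~\ref{thm:imp}). Partial sharing is unavoidable.

\item Once partial sharing is allowed, we prove that exactly one rule satisfies (O.1) and the listed requirements (Theorem~\ref{thm:main}). No condition is placed on the ranks, the eigenvalues or the linear dependence of the views. The requirements mention no objective function and ask for only one orthogonal pair. They nevertheless force a determinant criterion and the orthogonality of all pairs.

\item We show that this rule, D-MAXDET, agrees with the established answers in the basic special cases. In a factor model with no dominant view, it recovers the distinctive covariances and the number of factors shared by each subset of views (Theorem~\ref{thm:cases}).

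\item We find the minimax rate for estimating $\{C_k,D_k\}$, up to constants that do not depend on $K$, the rank or $n$ (Theorems~\ref{thm:stab} and~\ref{thm:minimax}). The exponent changes between two and three views. We also give an estimator for noisy high-dimensional data that covers exactly shared factors without having to detect them (Theorem~\ref{thm:noise}).
\end{itemize}

The determinant program itself is not new. For scalar views it is the constrained minimum determinant factor analysis of Moharrer and Wei (2017) and Hasan et al.\ (2019). Its value gives the common information of Wyner (1975) for Gaussian variables (Liu et al., 2017, Theorem 25). Satpathy and Cuff (2015) and Gastpar and Sula (2020) relate common information to two-view canonical correlations, and the latter propose it for several data sets. These works start from the criterion, whereas we derive it. Our dual certificate parallels that of minimum trace factor analysis (Della Riccia and Shapiro, 1982; Saunderson et al., 2012). The uniqueness proof borrows from Nash (1950) the plan of reducing to a symmetric problem, and carries it out by a Naimark-type dilation.

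Section~\ref{sec:method} states the requirements and characterizes D-MAXDET. Section~\ref{sec:est} treats estimation, and Section~\ref{sec:concl} concludes. The proofs of the theorems are in Appendix~\ref{sec:proofs}.

We use the following notation. Random variables are centered and have finite variance, and covariance is their inner product. Vertical stacking is written $[\,\cdot\,;\,\cdot\,]$, and $\lspan(v)$ is the span of the entries of $v$. Put
\[
\cX_k=\lspan(x_k),\qquad \cX=\sum_k\cX_k,\qquad \cX_{-k}=\sum_{j\ne k}\cX_j,
\]
and define $\cC_k,\cC_{-k},\cD_k,\cD_{-k}$ likewise from the $c_k$ and $d_k$. Sans-serif letters are linear operators on $\cX$, applied entrywise to random vectors. The operator $\sP_{\cE}$ projects orthogonally onto $\cE$, and $u\otimes u$ is the map $v\mapsto\cov(u,v)u$. Matrices are partitioned by views, $M^\dagger$ is the pseudoinverse, and $\preceq$ is the semidefinite order. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

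\section{Methodology}\label{sec:method}

\subsection{Requirements on a decomposition}

Fix $K\ge2$. A \emph{signal} is a random vector $x=[x_1;\dots;x_K]$ with arbitrary block lengths $p_k\ge0$. A \emph{rule} assigns to every signal a decomposition $d=Tx$ and $c=x-d$, where the matrix $T$ depends only on the partitioned matrix $\Sigma=\cov(x)$. We impose the following requirements at every signal.

\begin{enumerate}[label=(A.\arabic*),leftmargin=*]
\item \emph{Sharing.} For each $k$, $\cC_k\subseteq\cC_{-k}$ and $\cD_k\cap\cD_{-k}=\{0\}$.
\item \emph{No cancellation.} For every vector $a$, $\cov(a^\top c,a^\top d)\ge0$.
\item \emph{Symmetry.} Relabeling the views relabels the $d_k$. Replacing each $x_k$ by a vector $M_kx_k$ with the same span replaces each $d_k$ by $M_kd_k$.
\item \emph{Irrelevant variables.} Appending to one view a variable orthogonal to $\cX$ leaves the distinctive parts of the original variables unchanged.
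\end{enumerate}

Requirement (A.1) gives the words ``common'' and ``distinctive'' their meaning. Each common factor of a view can be recovered from the common parts of the other views, and no distinctive factor can be recovered from their distinctive parts. For $K=2$ the first half says that $\cC_1=\cC_2$. Requirement (A.2) is equivalent to
\[
\var(a^\top c)+\var(a^\top d)\le\var(a^\top x),
\]
so proportions of explained variance lie in $[0,1]$. It also implies that $a^\top x\mapsto a^\top c$ is a well-defined operator $\sA$ on $\cX$ of norm at most one.

A list of \emph{principal common factors} is an orthonormal basis $w_1,\dots,w_L$ of $\lspan(c)$ that consists of eigenvectors of $\sA\sA^*$. These are the standardized principal components of $(\Sigma^\dagger)^{1/2}c$, and $c=\sum_\ell\cov(c,w_\ell)w_\ell$. The last requirement says that removing part of what is common does not change what is distinctive.

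\begin{enumerate}[label=(A.\arabic*),leftmargin=*,start=5]
\item \emph{Deflation.} For any principal common factors and any $t_1,\dots,t_L\in[0,1]$, the signal
\[
x-\sum_{\ell=1}^L t_\ell\cov(c,w_\ell)w_\ell
\]
has the same distinctive part as $x$.
\end{enumerate}

Requirements (A.2)--(A.5) are not peculiar to D-CCA. They also hold for the population version of JIVE, in which $\sA$ is the projection onto $\bigcap_k\cX_k$.

One might want the stronger sharing condition $\cC_1=\dots=\cC_K$. The next theorem rules it out.

\begin{thm}\label{thm:imp}
Let $K\ge3$. There is a signal with nonsingular covariance matrix at which every rule satisfying \textup{(O.1)} and \textup{(A.3)} has $c\ne0$ and $\bigcap_k\cC_k=\{0\}$.
\end{thm}

\subsection{The maximum-determinant decomposition}

Let $\cG=\bigcap_k\cX_{-k}$ be the space of variables that survive the loss of any one view, and let $\cH$ be its orthogonal complement in $\cX$. For $u_k\in\cX_k$,
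\begin{equation}\label{G}
\sum_ku_k\in\cG\quad\Longleftrightarrow\quad u_k\in\cX_{-k}\ \text{ for all }k.
\end{equation}
In particular, $\cG=\{0\}$ exactly when the spaces $\cX_k$ are linearly independent.

Call a self-adjoint operator $\sQ$ on $\cX$ \emph{separating} if $\cov(x_j,\sQ x_k)=0$ for all $j\ne k$. Such an operator vanishes on $\cG$, because $u\in\cX_{-k}$ implies $\sQ u\perp\cX_k$. Call it \emph{feasible} if also $0\preceq\sQ\preceq I$. The feasible operators form a compact convex set. This set contains
\[
\sQ_0=\frac1{2K}\sum_k(I-\sP_{\cX_{-k}}),
\]
which is positive definite on $\cH$. Since $\log\det$ is strictly concave, the maximizer below exists and is unique.

\begin{defn}
Let $\sQ$ maximize $\det(\sQ|_{\cH})$ over the feasible operators. The \emph{D-MAXDET} decomposition is $d=\sQ^{1/2}x$ and $c=x-d$.
\end{defn}

Our main result is the following.

\begin{thm}\label{thm:main}
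For every $K\ge2$, D-MAXDET satisfies \textup{(O.1)} and \textup{(A.1)--(A.5)}. Any rule satisfying these conditions gives the D-MAXDET decomposition at every signal. In particular, any such rule has $\cov(d_j,d_k)=0$ for all $j\ne k$.
\end{thm}

For computation we give the matrix form. The map $\sQ\mapsto\cov(x,\sQ x)$ is a bijection from the feasible operators onto
\[
\cF(\Sigma)=\{\Psi=\diag(\Psi_1,\dots,\Psi_K):0\preceq\Psi\preceq\Sigma\}.
\]
Let $\cV=\{a:a^\top x\in\cG\}^\perp$. This space depends only on $\ker\Sigma$, and it is the whole space when $\Sigma$ is nonsingular. The covariance matrix of $d$ is
\begin{equation}\label{maxdet}
\Psi(\Sigma)=\argmax_{\Psi\in\cF(\Sigma)}\ \det(\Psi|_{\cV}),
\end{equation}
and its range is $\cV$. For $\Psi\succeq0$ with range contained in that of $\Sigma$, define
\begin{equation}\label{Tdef}
T(\Sigma,\Psi)=\Sigma^{1/2}\big\{(\Sigma^\dagger)^{1/2}\Psi(\Sigma^\dagger)^{1/2}\big\}^{1/2}(\Sigma^\dagger)^{1/2}.
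\end{equation}
Write $\Sigma=WW^\top$ and $\Psi=W\Delta^2W^\top$, with $W$ of full column rank and $\Delta\succeq0$ diagonal. Then $T(\Sigma,\Psi)=W\Delta W^\dagger$. Taking $x=Ww$ for an orthonormal eigenbasis $w$ of $\sQ$ shows that
\[
d=T(\Sigma)x,\qquad T(\Sigma):=T(\Sigma,\Psi(\Sigma)).
\]

\begin{remark}
D-MAXDET has a principal component interpretation parallel to that of D-GCCA. Let $\Sigma$ be nonsingular, and let $\lambda_\ell\ge1$ and $w_\ell$ be the eigenvalues and standardized principal components of $[\Psi_1^{-1/2}x_1;\dots;\Psi_K^{-1/2}x_K]$. Then
\[
c_k=\sum_{\ell:\,\lambda_\ell>1}\cov(x_k,w_\ell)\,(1-\lambda_\ell^{-1/2})\,w_\ell .
\]
Thus each component $w_\ell$ is split in the same proportion in all views. As in D-GCCA, only components with eigenvalue above one contribute. The difference is that each view is whitened by its distinctive covariance instead of its total covariance. This scaling is familiar from canonical factor analysis (Rao, 1955). Formula \eqref{Tdef} is a symmetric orthogonalization (L\"owdin, 1950), akin to the factor scores of Anderson and Rubin (1956).
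\end{remark}

We next identify the decomposition in the cases where an answer is already expected.

\begin{thm}\label{thm:cases}
The following results hold.
\begin{enumerate}[label=(\roman*),font=\upshape]
\item For $K=2$, D-MAXDET equals D-CCA.
\item If each $\cX_k$ is spanned by a standardized variable $z_k$, and all correlations between different $z_k$ equal $\rho\in(0,1)$, then D-MAXDET equals D-GCCA.
\item Suppose $\cX_k=\bigoplus_{S\ni k}\cE_S$ for mutually orthogonal spaces $\cE_S$, indexed by nonempty sets $S$ of views. Then $d_k$ is the projection of $x_k$ onto $\cE_{\{k\}}$.
\item Suppose $x_k=\Lambda_kg+u_k$, where $g,u_1,\dots,u_K$ are mutually uncorrelated, $\cov(g)=I$ and $\Phi_k=\cov(u_k)\succ0$. Assume that no view dominates, in the sense that
\begin{equation}\label{dom}
\Lambda_k^\top\Phi_k^{-1}\Lambda_k\preceq\sum_{j\ne k}\Lambda_j^\top\Phi_j^{-1}\Lambda_j\qquad\text{for all }k.
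\end{equation}
Then $\cov(d_k)=\Phi_k$, and one linear isomorphism maps $\Lambda_kg$ to $c_k$ for all $k$. In particular, for every nonempty set $S$ of views,
\[
\dim\bigcap_{k\in S}\cC_k=\dim\bigcap_{k\in S}\lspan(\Lambda_kg).
\]
\end{enumerate}
\end{thm}

Part (iv) adapts the coherence condition of Saunderson et al.\ (2012) for minimum trace factor analysis. It shows that the partial sharing reported by D-MAXDET reflects the model. If, for instance, all $\Lambda_k$ have full column rank and \eqref{dom} holds, then $\cC_1=\dots=\cC_K$.

\subsection{Additional remarks}

The ranks of $\cov(c_k)$ and $\cov(d_k)$ never exceed that of $\cov(x_k)$, so the low-rank form of \eqref{model} is kept.

As in D-CCA, the vectors $c$ and $d$ are generally correlated. Auxiliary randomness removes this correlation. Let $\sQ w_\ell=q_\ell w_\ell$ for an orthonormal basis $\{w_\ell\}$ of $\cX$, let $\{\zeta_\ell\}$ be orthonormal and orthogonal to $\cX$, and set
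\[
d^\circ=\sum_\ell\cov(x,w_\ell)\big\{q_\ell w_\ell-\sqrt{q_\ell(1-q_\ell)}\,\zeta_\ell\big\},\qquad c^\circ=x-d^\circ .
\]
Then $\cov(d^\circ)=\Psi(\Sigma)$ and $\cov(c^\circ,d^\circ)=0$. For $K=2$ this is D-CDLF, which therefore extends to all $K$.

Uniqueness fails without (A.5). One may whiten each view and maximize $\sum_k\tr(\Psi_k^{1/2})$ in \eqref{maxdet}. The resulting rule satisfies the other conditions. The optimality conditions show that it differs from D-MAXDET for three scalar views with unequal variances such that $\Sigma-I\succeq0$ has kernel spanned by $(1,1,1)^\top$.

\section{Estimation}\label{sec:est}

\subsection{Estimators}\label{sec:estimators}

We work under the following factor model.

\begin{assump}\label{ass}
The data are $n$ independent copies of $y_k=B_kf_k+e_k$, $k=1,\dots,K$, where $B_k\in\mathbb{R}^{p_k\times r_k}$ has rank $r_k\ge1$ and $x_k=B_kf_k$. The vector $f=[f_1;\dots;f_K]$ is Gaussian with covariance matrix $R$, where $R_{kk}=I$. The noise $e=[e_1;\dots;e_K]$ is Gaussian and independent of $f$.
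\end{assump}

Let $N=\sum_kr_k$. The matrix $R$ may be singular, and $K$ and the $r_k$ may grow with $n$. The targets are $D=T(\Sigma)X$ and $C=X-D$, where $X=[X_1;\dots;X_K]$. We use the scaled loss
\[
\mathrm{Loss}=\frac1{nN}\sum_{k=1}^K\frac{\|\widehat C_k-C_k\|_F^2+\|\widehat D_k-D_k\|_F^2}{\|B_k\|_2^2}.
\]

Without noise we use the \emph{plug-in estimator}
\begin{equation}\label{plugin}
\widehat D=T(XX^\top/n)X,\qquad \widehat C=X-\widehat D.
\end{equation}
With noise we use a \emph{cross-fitted estimator}. Split the objects into two halves of equal size. On each half put $\widehat X_k=\widehat U_k\widehat U_k^\top Y_k$, where $\widehat U_k$ holds the top $r_k$ left singular vectors of the other half of $Y_k$. Then apply \eqref{plugin} to $\widehat X$ on that half.

By (A.3), it suffices to decompose the $N$-dimensional scores $\widehat U_k^\top Y_k$. Beyond the singular value decompositions, each half therefore needs one convex program \eqref{maxdet} in $\sum_kr_k(r_k+1)/2$ unknowns. Standard interior-point methods apply (Vandenberghe et al., 1998).

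\subsection{Convergence rates}

The analysis rests on a perturbation bound that involves neither eigenvalue gaps nor a condition number.

\begin{thm}\label{thm:stab}
Let $\Sigma$ and $\Sigma'$ be $N\times N$ covariance matrices with the same partition. Suppose that $\max_k\|\Sigma_{kk}\|_2\le\beta$ and $-\delta\Sigma\preceq\Sigma'-\Sigma\preceq\delta\Sigma$. Then
\[
\big\|\{T(\Sigma')-T(\Sigma)\}\Sigma'^{1/2}\big\|_F^2\le30\,\beta N\delta .
\]
If $K=2$, the left side is also $\lesssim\beta N\delta^2$.
\end{thm}

The loss of one power of $\delta$ is real. The proof of the next theorem contains two covariance matrices of three scalar views that differ by $O(t^2)$, while their distinctive covariances are $\diag(1\pm t,1\mp t,1)$. The mechanism is related to weak identification in factor models (Cox, 2017).

\begin{thm}\label{thm:minimax}
Suppose that Assumption~\ref{ass} holds with $e=0$.
\begin{enumerate}[label=(\roman*),font=\upshape]
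\item The plug-in estimator satisfies $\E\,\mathrm{Loss}\lesssim\min\{1,\sqrt{N/n}\}$. If $K=2$, it satisfies $\E\,\mathrm{Loss}\lesssim\min\{1,N/n\}$.
\item For all $K\ge3$, $n\ge1$ and $r_1=\dots=r_K=r\le\min_kp_k$,
\[
\inf_{\widehat C,\widehat D}\ \sup_{\{B_k\},R}\ \E\,\mathrm{Loss}\ \asymp\ \min\Big\{1,\sqrt{\frac{Kr}{n}}\Big\}.
\]
The lower bound still holds if the eigenvalues of $R$ are restricted to $[1/14,14]$. It also holds with noise, at any signal strength.
\end{enumerate}
\end{thm}

By Theorem~\ref{thm:main}, this lower bound applies to every decomposition that satisfies (O.1) and (A.1)--(A.5).

\begin{remark}
The slow rate is a worst case. For fixed $K$ and $r_k$, the map $T$ is semialgebraic on the positive definite matrices. It is therefore continuously differentiable outside a closed null set (van den Dries, 1998, Chapter 7). By (A.3), the exceptional set is invariant under changes of coordinates within views. The delta method then gives $\mathrm{Loss}=O_P(1/n)$ for the plug-in estimator at almost every $R$.
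\end{remark}

\begin{thm}\label{thm:noise}
Suppose that Assumption~\ref{ass} holds with $0\prec\cov(e)\preceq\sigma^2I$, that the $r_k$ are given, and that $n\ge2N$ is even. Put $p=\max_kp_k$, and assume that $B_k^\top B_k\succeq\theta\sigma^2I$ for all $k$, where $\theta\ge1$. Then the cross-fitted estimator satisfies
\[
\E\,\mathrm{Loss}\ \lesssim\ \sqrt{\frac Nn}+\frac{1+p/n}{\theta}+b .
\]
If $R$ is nonsingular, one may take $b=1/\{\theta\lambda_{\min}(R)\}$. For every $R$, one may take $b=\kappa_R\,\theta^{-1/2}$, where $\kappa_R$ depends only on the partitioned matrix $R$.
\end{thm}

Consider pervasive factors in high dimension, so that $\theta\gtrsim p\gtrsim n$. The bound then matches the minimax rate whenever $\lambda_{\min}(R)\gtrsim(nN)^{-1/2}$. It is also $O(n^{-1/2})$ for every fixed $R$, including the singular ones assumed by JIVE and SLIDE. Unlike the rate of Shu et al.\ (2022), which concerns a different target, it needs no distinct eigenvalues and no knowledge of index sets or signs.

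\section{Conclusion}\label{sec:concl}

With three or more views, orthogonality of distinctive sources cannot be combined symmetrically with common factors that are present in every view. It can be combined with shared factors, and the structural properties of D-CCA then leave exactly one decomposition. That decomposition makes all distinctive sources uncorrelated, and its minimax estimation risk has order $\sqrt{Kr/n}$. Our results are theoretical, and we report no numerical experiments. The risk bounds assume Gaussian data, and the noise terms in Theorem~\ref{thm:noise} are not claimed to be optimal. It remains open whether some rule that gives up (A.5) can be estimated uniformly at the parametric rate.

\appendix
\section{Theoretical Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:imp}]
For each pair $j<k$, take standardized variables $u_{jk}$ and $u_{kj}$ with correlation $1/2$. Let them span a plane $\cE_{\{j,k\}}$, and let different planes be orthogonal. Put $x_j=(u_{jk})_{k\ne j}$.

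Changing the signs of both variables in one plane preserves $\Sigma$. By (A.3) and the nonsingularity of $\Sigma$, the matrix $T$ commutes with each such sign change. Hence the common part of $u_{jk}$ lies in $\cE_{\{j,k\}}$, and $\cC_j\subseteq\bigoplus_{k\ne j}\cE_{\{j,k\}}$. Since $K\ge3$, each plane is orthogonal to one of these sums, so $\bigcap_j\cC_j=\{0\}$. No two views are uncorrelated, so (O.1) forces $c\ne0$.
\end{proof}

We next record the optimality conditions for D-MAXDET.

\begin{lem}\label{lem:cert}
\begin{enumerate}[label=(\alph*),font=\upshape]
\item A feasible $\sQ$ is the maximizer if and only if $\ker\sQ\subseteq\cG$ and there is an operator $\sZ\succeq0$ with $\sQ\sZ=\sZ$ and $\cov(u,\sZ u)=\var(u)$ for all $u\in\sQ^{1/2}\cX_k$ and all $k$.
\item If $\Sigma\succ0$, a positive definite $\Psi\in\cF(\Sigma)$ equals $\Psi(\Sigma)$ if and only if some matrix $V=[V_1;\dots;V_K]$ satisfies $(\Sigma-\Psi)V=0$ and $V_kV_k^\top=\Psi_k^{-1}$ for all $k$.
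\item For all $\Phi\in\cF(\Sigma)$, we have $\tr\{\Psi(\Sigma)^\dagger\Phi\}\le\dim\cV$.
\item If signals $x$ and $x'$ are uncorrelated, the signal with views $[x_k;x_k']$ has D-MAXDET distinctive parts $[d_k;d_k']$.
\end{enumerate}
\end{lem}

\begin{proof}
Work on $\cH$, where $0\prec\sQ_0\prec I$, so that Slater's condition holds. A feasible $\sQ$ maximizes $\log\det$ if and only if it is positive definite on $\cH$ and there is a multiplier $\sZ\succeq0$ with
\[
(I-\sQ)\sZ=0,\qquad \tr\{(\sQ^{-1}-\sZ)\mathsf M\}=0\quad\text{for all separating }\mathsf M .
\]
The space $\cH$ is the orthogonal sum of the spaces $\sQ^{1/2}\cX_k$. An operator $\mathsf M=\sQ^{1/2}\mathsf B\sQ^{1/2}$ is separating exactly when the self-adjoint operator $\mathsf B$ is block diagonal for this sum. Since $\sQ^{1/2}\sZ\sQ^{1/2}=\sZ$, the second condition says that $\tr\{(I-\sZ)\mathsf B\}=0$ for all such $\mathsf B$. This proves (a).

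For (b), write $\sZ=\sum_iv_i\otimes v_i$ with $v=V^\top x$. Then $\sQ\sZ=\sZ$ means $(\Sigma-\Psi)V=0$. In that case $\cov(\sQ^{1/2}x,v)=\Sigma V=\Psi V$, so the last condition in (a) reads $\Psi_kV_kV_k^\top\Psi_k=\Psi_k$.

Part (c) says that the derivative of $\log\det$ at the maximizer, in the direction of $\Phi$, is nonpositive. For (d), apply (a) to $\sQ\oplus\sQ'$ and $\sZ\oplus\sZ'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{D-MAXDET satisfies the requirements.} We have $\cov(d_j,d_k)=\cov(x_j,\sQ x_k)=0$ for $j\ne k$. This gives (O.1) and the second half of (A.1). Here $\sA=I-\sQ^{1/2}$, and $\sA\sQ^{1/2}\succeq0$ gives (A.2). The operator $\sQ$ depends only on the unordered family of spaces $\cX_k$, which gives (A.3). Lemma~\ref{lem:cert}(d) gives (A.4).

For the first half of (A.1), suppose that a nonzero $u\in\ran\sA=\ran(I-\sQ)$ is orthogonal to $\cX_{-k}$. Then $u\in\cH$ and $u\otimes u$ is separating. For small $\epsilon>0$, the operator $\sQ+\epsilon\,u\otimes u$ is feasible and has a larger determinant, a contradiction. Taking orthogonal complements gives $\cX=\cX_{-k}+\ker\sA$. Hence $\cC_k\subseteq\sA\cX=\cC_{-k}$.

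For (A.5), note that $\sA\succeq0$, so $\sA w_\ell=\alpha_\ell w_\ell$ with $\alpha_\ell\in(0,1]$. The deflated signal is
\[
x'=\sJ x,\qquad \sJ=I-\sum_\ell t_\ell\alpha_\ell\,w_\ell\otimes w_\ell .
\]
The operator $\sJ$ commutes with $\sQ$, and $\sQ^{1/2}\preceq\sJ\preceq I$. On $\cX'=\ran\sJ$ define $\sQ'=\sQ(\sJ^\dagger)^2$. Then $0\preceq\sQ'\preceq I$ and $\sQ'^{1/2}x'=d$, so $\sQ'$ is feasible for $x'$. Its kernel is $\sJ\cG$, which lies in $\bigcap_k\sJ\cX_{-k}=\cG'$. The range of the certificate $\sZ$ lies in $\ker\sA$, on which $\sJ$ and $\sQ'$ are the identity. Thus $\sZ$ is also a certificate for $\sQ'$, and Lemma~\ref{lem:cert}(a) shows that $x'$ has distinctive part $d$.

\medskip
\emph{Uniqueness.} Consider any rule that satisfies (O.1) and (A.1)--(A.5).

\emph{Step 1: exchangeable signals and their deflations.} Let $u=[u_1;\dots;u_K]$ have blocks of length $q\ge1$ and $\cov(u)=I$. For $\tau>0$ put
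\[
\Pi=(I_K-\mathbf 1\mathbf 1^\top/K)\otimes I_q,\qquad x=(I+\tau\Pi)u .
\]
By (A.3), $T$ commutes with $P\otimes O$ for every permutation matrix $P$ and every orthogonal matrix $O$. Therefore $T=a(I-\Pi)+b\Pi$ for scalars $a$ and $b$. Requirement (A.2) gives $a,b\in[0,1]$. For all $j\ne k$,
\[
\cov(d_j,d_k)=K^{-1}\{a^2-b^2(1+\tau)^2\}I_q ,
\]
so (O.1) gives $a=b(1+\tau)$. In particular $b<1$. If also $a<1$, the entries of $c=(I-T)x$ are linearly independent, contrary to (A.1). Hence $a=1$, $d=u$ and $c=\tau\Pi u$.

It follows that $\sA$ is $\tau/(1+\tau)$ times the projection onto $\lspan(\Pi u)$. So for any orthonormal basis $\{v_\ell\}$ of $\ran\Pi$, the variables $w_\ell=v_\ell^\top u$ are principal common factors, with $\cov(c,w_\ell)=\tau v_\ell$. Let $M\succeq0$ satisfy $M(\mathbf 1\otimes I_q)=0$. Choose the basis so that $M=\sum_\ell m_\ell v_\ell v_\ell^\top$, take $\tau>\max_\ell m_\ell$, and apply (A.5) with $t_\ell=1-m_\ell/\tau$. We conclude that
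\begin{equation}\label{step1}
(I+M)u\ \text{ has distinctive part }u\quad\text{whenever }M\succeq0\text{ and }M(\mathbf 1\otimes I_q)=0 .
\end{equation}

\emph{Step 2: linearly independent views.} Let $x\ne0$ have $\cG=\{0\}$, and let $d^*$ be its D-MAXDET distinctive part. Both rules satisfy (A.3), so we may choose coordinates in which $\Sigma\succ0$ and $\Psi(\Sigma)=I$. Then
\[
x=(I+M)d^*,\qquad M=\Sigma^{1/2}-I\succeq0,\qquad\cov(d^*)=I .
\]
Lemma~\ref{lem:cert}(b) gives a matrix $V$, with $q$ columns say, such that $MV=0$ and each $V_k$ has orthonormal rows. Add rows to $V_k$ to obtain a $q\times q$ orthogonal matrix $O_k$.

Append standardized variables to each view until it has length $q$, taking all new variables orthogonal to each other and to $\cX$. The enlarged signal is $\bar x=(I+\bar M)\bar d$. Here $\bar d$ is $d^*$ with the same variables appended, and $\bar M$ is $M$ with zero rows and columns inserted. In particular, $\bar M[O_1;\dots;O_K]=0$. With $O=\diag(O_1,\dots,O_K)$ we obtain
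\[
O^\top\bar x=(I+O^\top\bar MO)\,O^\top\bar d,\qquad \cov(O^\top\bar d)=I,\qquad O^\top\bar MO(\mathbf 1\otimes I_q)=0 .
\]
By \eqref{step1}, the rule assigns the distinctive part $O^\top\bar d$ to $O^\top\bar x$. By (A.3) it assigns $\bar d$ to $\bar x$, and by (A.4) it assigns $d^*$ to $x$.

\emph{Step 3: arbitrary signals.} The operator $I-\sA$ maps $\cG$ into $\bigcap_k\cD_{-k}$. This intersection is zero, because the $\cD_k$ are linearly independent by (A.1). Thus $\sA w=w$ for $w\in\cG$. Since $\|\sA\|\le1$, also $\sA^*w=w$, and so $\cov(c,w)=\cov(x,w)$.

An orthonormal basis of $\cG$ therefore extends to a list of principal common factors. Apply (A.5) with $t_\ell=1$ on this basis and $t_\ell=0$ elsewhere. This shows that
\begin{equation}\label{step3}
x\ \text{ and }\ \tilde x=x-\sP_{\cG}x\ \text{ have the same distinctive part.}
\end{equation}
Statement \eqref{step3} holds both for the given rule and for D-MAXDET. Since $\cG\subseteq\cX_{-k}$, we have $\tilde\cX_{-k}=\cX_{-k}\cap\cH$, and these spaces intersect in $\{0\}$. By Step 2 the two rules agree at $\tilde x$, and hence at $x$.
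\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cases}]
First take $K$ standardized scalar views $z_k$ with common correlation $\rho\in[0,1)$. Lemma~\ref{lem:cert}(b), with $V$ a multiple of $I-\mathbf 1\mathbf 1^\top/K$, gives $\Psi=(1-\rho)I$. By \eqref{Tdef}, each $z_k$ has common part
\begin{equation}\label{equi}
\bigg(\sqrt{\frac{1+(K-1)\rho}{K}}-\sqrt{\frac{1-\rho}{K}}\bigg)w,
\end{equation}
where $w$ is the standardized sum of the $z_k$. This is the common variable given by Theorem 2 of Shu et al.\ (2022), which proves (ii).

For $K=2$, formula \eqref{equi} equals $\{1-\sqrt{(1-\rho)/(1+\rho)}\}(z_1+z_2)/2$, the common variable of D-CCA. It also holds at $\rho=1$, where $\cG=\cX$. In canonical coordinates, two views split into mutually uncorrelated pairs and single variables. So (i) follows from (A.3) and Lemma~\ref{lem:cert}(d).

In (iii), we have $\cH=\bigoplus_k\cE_{\{k\}}$. The operator $\sP_\cH$ is separating, so it is the maximizer.

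For (iv), we may assume $\Phi_k=I$ by (A.3). Let $P$ project onto the range of $\Lambda=[\Lambda_1;\dots;\Lambda_K]$. Condition \eqref{dom} gives $P_{kk}\preceq I/2$. Given matrices $0\preceq W_k\preceq I$, put
\[
\Gamma_k=(I-P_{kk})^{-1}W_k(I-P_{kk})^{-1},\qquad W_k'=I-\sum_{j\ne k}P_{kj}\Gamma_jP_{jk}.
\]
We have $0\preceq\Gamma_k\preceq4I$ and $\sum_{j\ne k}P_{kj}P_{jk}=P_{kk}-P_{kk}^2\preceq I/4$, so $0\preceq W_k'\preceq I$. By Brouwer's theorem, $(W_k)\mapsto(W_k')$ has a fixed point. At that point, $V=(I-P)\diag(\Gamma_1^{1/2},\dots,\Gamma_K^{1/2})$ satisfies $\Lambda^\top V=0$ and
\[
V_kV_k^\top=W_k+\sum_{j\ne k}P_{kj}\Gamma_jP_{jk}=I .
\]
Lemma~\ref{lem:cert}(b) gives $\Psi(\Sigma)=I$. Finally, $a^\top c=0$ if and only if $a^\top(\Sigma-\Psi)a=0$, that is, $a^\top\Lambda g=0$. Thus $a^\top\Lambda g\mapsto a^\top c$ is the required isomorphism.
\end{proof}

For positive semidefinite $M_0$ and $M_1$ with the same range, write $M_0=JJ^\top$ and $M_1=J\diag(\mu_i)J^\top$ with $J$ of full column rank. Define
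\[
\varrho(M_0,M_1)=\Big(\sum_i\log^2\mu_i\Big)^{1/2}.
\]

\begin{lem}\label{lem:root}
Let $\Sigma_0,\Sigma_1\succeq0$ have the same range, with $\Sigma_0\preceq2\Sigma_1$. Let $\Psi_0,\Psi_1\succeq0$ have the same range, contained in that of $\Sigma_0$. Then
\[
\big\|\{T(\Sigma_1,\Psi_1)-T(\Sigma_0,\Psi_0)\}\Sigma_0^{1/2}\big\|_F^2\le2\max_i\|\Psi_i\|_2\,\{\varrho(\Psi_0,\Psi_1)+\varrho(\Sigma_0,\Sigma_1)\}^2 .
\]
\end{lem}

\begin{proof}
Restricting to the range of $\Sigma_0$, we may assume that $\Sigma_0\succ0$. Join each pair by the path $M_s=J\diag(\mu_i^s)J^\top$, $0\le s\le1$. Then $\Psi_s\preceq(1-s)\Psi_0+s\Psi_1$ and $\Sigma_0\preceq2\Sigma_s$. The matrix $T_s=T(\Sigma_s,\Psi_s)$ has constant range, is smooth in $s$, and satisfies $T_s^2=\Psi_s\Sigma_s^{-1}$.

Fix $s$, and write $\Sigma_s=WW^\top$ and $\Psi_s=W\Delta^2W^\top$ with $\Delta=\diag(\delta_i)\succeq0$. The derivatives of the paths have the form $\dot\Sigma_s=WSW^\top$ and $\dot\Psi_s=W\Delta L\Delta W^\top$, where $\|S\|_F=\varrho(\Sigma_0,\Sigma_1)$ and $\|L\|_F=\varrho(\Psi_0,\Psi_1)$. Put $U=W^{-1}\dot T_sW$. Differentiating $T_s^2$ gives
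\[
U\Delta+\Delta U=\Delta L\Delta-\Delta^2S .
\]
If $\delta_i=0$, row $i$ of $U$ vanishes because the range of $T_s$ is constant. Otherwise,
\[
U_{ij}=\delta_i\,\frac{\delta_jL_{ij}-\delta_iS_{ij}}{\delta_i+\delta_j}.
\]
Hence $U=\Delta U'$ with $\|U'\|_F\le\|L\|_F+\|S\|_F$. Since $\|W^{-1}\Sigma_0^{1/2}\|_2\le\sqrt2$ and $\|W\Delta\|_2^2=\|\Psi_s\|_2$,
\[
\|\dot T_s\Sigma_0^{1/2}\|_F\le\sqrt2\,\|W\Delta U'\|_F\le(2\|\Psi_s\|_2)^{1/2}(\|L\|_F+\|S\|_F).
\]
Integrating over $s$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Write $\Psi=\Psi(\Sigma)$ and $\Psi'=\Psi(\Sigma')$. Both $\|T(\Sigma')\Sigma'^{1/2}\|_F^2$ and $\|T(\Sigma)\Sigma'^{1/2}\|_F^2$ are at most $(1+\delta)\tr\Sigma$. If $\delta>1/2$, the left side is therefore at most $12\beta N\delta$, and both claims hold.

Let $\delta\le1/2$. Then $\Sigma$ and $\Sigma'$ have the same kernel, so $\Psi$ and $\Psi'$ have the same range $\cV$. Let $\mu_i$ be the nonzero eigenvalues of $\Psi^\dagger\Psi'$. We have $\Psi'/(1+\delta)\in\cF(\Sigma)$ and $(1-\delta)\Psi\in\cF(\Sigma')$. Lemma~\ref{lem:cert}(c) gives
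\[
\sum_i\mu_i\le(1+\delta)\dim\cV,\qquad\sum_i\mu_i^{-1}\le(1+2\delta)\dim\cV .
\]
Since $\log^2\mu\le\mu+\mu^{-1}-2$, it follows that $\varrho(\Psi,\Psi')^2\le3N\delta$. Also $\varrho(\Sigma,\Sigma')^2\le4N\delta^2\le2N\delta$. Being block diagonal, $\Psi$ and $\Psi'$ have spectral norms at most $3\beta/2$. Lemma~\ref{lem:root} with $\Sigma_0=\Sigma'$ gives the bound $3\beta(\sqrt3+\sqrt2)^2N\delta\le30\beta N\delta$.

For $K=2$ it suffices to show that $\varrho(\Psi,\Psi')\lesssim\sqrt N\delta$. By \eqref{G}, $\cV$ is a direct sum of subspaces of the blocks. Problem \eqref{maxdet} is thus the same problem on $\cV$ for the positive definite form
\[
b\mapsto\min_{a\perp\cV}(a+b)^\top\Sigma(a+b).
\]
The two forms inherit the assumed relative bound, so we may assume that $\Sigma\succ0$. Let $\Omega=\Sigma^{-1}$, and let $\Omega_b$ be its block-diagonal part. With $|M|=(M^2)^{1/2}$, we have
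\[
\Psi^{-1}=\Omega_b^{1/2}\big(I+|\Omega_b^{-1/2}\Omega\Omega_b^{-1/2}-I|\big)\Omega_b^{1/2}.
\]
Indeed, both sides transform alike under changes of coordinates within views, and they agree in canonical coordinates by the proof of Theorem~\ref{thm:cases}.

Choose coordinates with $\Omega_b=I$, which does not change $\varrho$. Then $\|\Omega\|_2\le2$, $\|\Omega'-\Omega\|_2\le4\delta$ and $\frac23I\preceq\Omega_b'\preceq2I$. A Lipschitz function of a symmetric matrix is Lipschitz in the Frobenius norm with the same constant. Hence $\|\Psi'^{-1}-\Psi^{-1}\|_F\lesssim\sqrt N\delta$. Both matrices have eigenvalues in $[2/3,4]$, and the claim follows.
\end{proof}

We use three published facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item Let $G$ be an $a\times b$ standard Gaussian matrix and $u\ge0$. Then $\|G\|_2\le\sqrt a+\sqrt b+u$ with probability at least $1-e^{-u^2/2}$. If $a\le b$, its smallest singular value is at least $\sqrt b-\sqrt a-u$ with the same probability bound (Davidson and Szarek, 2001, Theorem II.13). Integration gives $\E\|GG^\top/b-I\|_2^2\lesssim a/b$ for $a\le b$.

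\item For each $r\ge1$ there is a finite set $\mathbb H$ of symmetric orthogonal $r\times r$ matrices with $\log|\mathbb H|\gtrsim r^2$ and $\|H-H'\|_F^2\gtrsim r$ for distinct members. For $r=1$ take $\{\pm1\}$. For $r\ge2$ take $H=I-2P$ over a packing of the projections $P$ of rank $\lfloor r/2\rfloor$, using Szarek's entropy bound for Grassmannians (Pajor, 1998, Proposition 8).

\item Suppose that $M\ge2$ distributions have pairwise Kullback--Leibler divergences at most $\frac12\log M$. Then every test among them errs with probability at least $1/7$ under one of them. This is Birg\'e's inequality (Massart, 2007, Corollary 2.18).
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
(i) Apply (A.2) to the population and sample covariance matrices. This gives $\E\,\mathrm{Loss}\lesssim1$, so we may assume that $n\ge N$. Let $F$ be the sample matrix of $f$ and $\widehat R=FF^\top/n$. By (A.3), $\widehat D_k-D_k$ is $B_k$ times the $k$th block of $\{T(\widehat R)-T(R)\}F$. Therefore
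\[
\mathrm{Loss}\le\frac2N\big\|\{T(\widehat R)-T(R)\}\widehat R^{1/2}\big\|_F^2 .
\]
Let $\delta$ be the least number with $-\delta R\preceq\widehat R-R\preceq\delta R$. Fact (F1), applied on the range of $R$, gives $\E\delta^2\lesssim N/n$. Theorem~\ref{thm:stab} now gives both bounds.

\medskip
(ii) Only the lower bound remains. An estimator for $n$ samples can be applied to each of $j$ batches, so the minimax risk for $jn$ samples is at most that for $n$. It therefore suffices to treat $n\ge\kappa N$ for a large universal constant $\kappa$. We take $p_k=r$; larger $p_k$ are handled by appending zeros. Put $m=\lfloor K/3\rfloor$ and group $3m$ views into triples. Any remaining views are independent standard Gaussian vectors, and by Lemma~\ref{lem:cert}(d) they play no role.

\emph{One triple.} Let $0<t\le1/2$ and $s=2t/\sqrt{1-t^2}$. For $H\in\mathbb H$ define $\Psi_H=\diag(I+tH,\,I-tH,\,I)$ and
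\[
\Lambda_H=\begin{bmatrix}(I-tH)^{1/2}\\(I+tH)^{1/2}\\sI\end{bmatrix},\qquad
V_H=\begin{bmatrix}(I+tH)^{-1/2}\\-(I-tH)^{-1/2}\\H\end{bmatrix}.
\]
Since $H^2=I$, we have $\Lambda_H^\top V_H=-2tH/\sqrt{1-t^2}+sH=0$. The diagonal blocks of $V_HV_H^\top$ are those of $\Psi_H^{-1}$. Write $(I\pm tH)^{1/2}=aI\pm bH$, where $a=(\sqrt{1+t}+\sqrt{1-t})/2$ and $b=t/(2a)$. Then $\Psi_H+\Lambda_H\Lambda_H^\top=\Sigma_0+\Delta_H$, with
\[
\Sigma_0=\begin{bmatrix}2&\sqrt{1-t^2}&sa\\\sqrt{1-t^2}&2&sa\\sa&sa&1+s^2\end{bmatrix}\otimes I,\qquad
\Delta_H=sb\begin{bmatrix}0&0&-1\\0&0&1\\-1&1&0\end{bmatrix}\otimes H .
\]
The matrix $\Sigma_0$ does not depend on $H$, and $\|\Delta_H\|_2=\sqrt2\,sb\le2t^2$.

\emph{Coupling the triples.} We now move the distinctive covariances of all triples with a single perturbation of rank $r$. For $h=(H_1,\dots,H_m)$, let $\Psi_h$, $\Lambda_h$ and $\Delta_h$ be the direct sums of the corresponding matrices. Let $V_h=[V_{H_1};\dots;V_{H_m}]$, which has only $r$ columns. Put
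\[
\Sigma_*=I_m\otimes\Sigma_0+3t^2I,\qquad G_h=3t^2I-\Delta_h,\qquad
\Sigma_h=\Sigma_*-G_hV_h(V_h^\top G_hV_h)^{-1}V_h^\top G_h .
\]
Then $t^2I\preceq G_h\preceq5t^2I$. If $P_h$ projects onto the range of $G_h^{1/2}V_h$, then
\[
\Sigma_h-\Psi_h=\Lambda_h\Lambda_h^\top+G_h^{1/2}(I-P_h)G_h^{1/2}.
\]
This matrix is positive semidefinite and annihilates $V_h$. Lemma~\ref{lem:cert}(b) gives $\Psi(\Sigma_h)=\Psi_h$. Moreover,
\begin{equation}\label{close}
\tfrac12I\preceq\Sigma_h\preceq7I,\qquad\|\Sigma_h-\Sigma_*\|_F=\|G_h^{1/2}P_hG_h^{1/2}\|_F\le5t^2\sqrt r .
\end{equation}
In particular, the corresponding $R$ has eigenvalues in $[1/14,14]$.

\emph{Separation.} By the Gilbert--Varshamov bound, $\mathbb H^m$ contains a set $\mathbb K$ of size at least $|\mathbb H|^{m/6}$ whose distinct members differ in at least $m/4$ positions. Thus $\log|\mathbb K|\gtrsim mr^2$, and $\|\Psi_h-\Psi_{h'}\|_F\gtrsim t\sqrt{mr}$ for distinct $h,h'\in\mathbb K$. The matrices $T_h=T(\Sigma_h)$ satisfy $\Psi_h=T_h^2\Sigma_h$ and $\|T_h\|_2\le\sqrt{14}$. By \eqref{close},
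\[
\|\Psi_h-\Psi_{h'}\|_F\lesssim\|T_h-T_{h'}\|_F+t^2\sqrt r .
\]
So $\|T_h-T_{h'}\|_F\gtrsim t\sqrt{mr}$ once $t$ is below a universal constant.

\emph{Testing.} By \eqref{close}, the divergence between the laws of $X$ under $h$ and $h'$ is at most
\[
\frac n2\tr\{\Sigma_h^{-1}(\Sigma_h-\Sigma_{h'})\Sigma_{h'}^{-1}(\Sigma_h-\Sigma_{h'})\}\le200\,nrt^4 .
\]
Choose $t^4=\kappa'mr/n$, with a universal $\kappa'>0$ so small that this is at most $\frac12\log|\mathbb K|$. Since $n\ge\kappa N$, the value of $t$ is as small as required above.

Given $\widehat D$, let $\widehat h$ minimize $\|\widehat D-T_hX\|_F$ over $\mathbb K$. By (F3), there is an $h$ under which $\widehat h\ne h$ with probability at least $1/7$. By (F1), $XX^\top\succeq nI/8$ with probability at least $13/14$. When both events occur,
\[
\|\widehat D-D\|_F^2\ge\tfrac14\|(T_{\widehat h}-T_h)X\|_F^2\gtrsim n\,t^2mr .
\]
Since $\|B_k\|_2^2\le7$ and $N\le5mr$, we obtain $\E\,\mathrm{Loss}\gtrsim t^2\asymp\sqrt{N/n}$. Finally, a common rescaling of all $B_k$ does not affect the argument, and adding noise with a fixed law cannot increase the divergences.
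\end{proof}

The last lemma controls the effect of small noise on the target. We write $d(\cdot)$ for the D-MAXDET distinctive part of a signal.

\begin{lem}\label{lem:noise}
Let $\xi$ be uncorrelated with $f$, with $0\prec\cov(\xi)\preceq\gamma I$ and $\gamma\le1$. Then $\E\|d(f+\xi)-d(f)\|^2\le\kappa_R\sqrt\gamma$. If $R$ is nonsingular, the left side is also at most $62N\gamma/\lambda_{\min}(R)$.
\end{lem}

\begin{proof}
For signals $x$ and $x'$ with covariance matrices $\Sigma$ and $\Sigma'$,
\begin{equation}\label{split}
d(x')-d(x)=\{T(\Sigma')-T(\Sigma)\}x'+T(\Sigma)(x'-x).
\end{equation}
If $R\succ0$, then $\cov(\xi)\preceq\delta R$ with $\delta=\gamma/\lambda_{\min}(R)$. For $x=f$ and $x'=f+\xi$, the two terms in \eqref{split} have mean squares at most $30N\delta$ and $N\delta$. This proves the second claim.

For the first claim, constants in $O(\cdot)$ may depend on $R$, and we may assume that $\gamma$ is small. Rotate each view so that $f_k=[g_k;h_k]$, where $g_k$ is an orthonormal basis of $\cX_k\cap\cX_{-k}$. List the $g$-coordinates first, keeping their view labels. By \eqref{G}, $\lspan(g)=\cG$ and $h=\tilde h+Mg$, where $\tilde h\perp\cG$ and $\cov(\tilde h)\succ0$. By \eqref{step3}, $d(f)=[0;d(\tilde h)]$. Define
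\[
x^0=[g+\xi_g;\tilde h],\qquad x^1=Sx^0\ \text{ with }\ S=\begin{bmatrix}I&0\\M&I\end{bmatrix},\qquad x^2=f+\xi .
\]
Their covariance matrices $\Sigma_i$ are nonsingular and bounded. Put $\Psi^i=\Psi(\Sigma_i)$. We pass from $f$ to $x^2$ in three steps.

\emph{From $f$ to $x^0$.} By Lemma~\ref{lem:cert}(d), $d(x^0)=[d(g+\xi_g);d(\tilde h)]$ and $\Psi^0=\diag(\Psi_g,\Phi)$, where $\Phi\succ0$ depends only on $R$. By \eqref{G}, each entry of $g_k$ is a linear combination of entries of the other $g_j$. So for each coordinate vector of the block $g_k$ there is a fixed vector $a$, with that $k$th block, such that $a^\top g=0$. Since $\Psi_g$ is block diagonal, its corresponding diagonal entry is at most
\[
a^\top\Psi_ga\le\var(a^\top\xi_g)=O(\gamma).
\]
Hence $\tr\Psi_g=O(\gamma)$ and $\E\|Sd(x^0)-d(f)\|^2=O(\gamma)$.

\emph{From $x^0$ to $x^1$.} Put $A=(\Psi^0)^{1/2}$, $\Omega_i=A\Sigma_i^{-1}A$ and $\Theta=A(\Psi^1)^{-1}A$. Feasibility gives $\Omega_0\preceq I$ and $\Omega_1\preceq\Theta$. We have $A^{-1}SA=I+L$, where $L^2=0$ and
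\[
\|L\|_2=\|\Phi^{-1/2}M\Psi_g^{1/2}\|_2=O(\sqrt\gamma).
\]
Thus $\Omega_1=(I-L)^\top\Omega_0(I-L)$, and $\epsilon:=\|\Omega_1-\Omega_0\|_2=O(\sqrt\gamma)$. The inequalities $\Omega_1\preceq(1+\epsilon)I$ and $\Omega_0\preceq\Theta+\epsilon I$ say that
\[
\Psi^0/(1+\epsilon)\in\cF(\Sigma_1),\qquad A(\Theta+\epsilon I)^{-1}A\in\cF(\Sigma_0).
\]
By Lemma~\ref{lem:cert}(c), $\tr\Theta\le(1+\epsilon)N$ and $\tr\{(\Theta+\epsilon I)^{-1}\}\le N$. The eigenvalues $\nu_i$ of $\Theta+\epsilon I$ therefore satisfy $\sum_i(\nu_i+\nu_i^{-1}-2)\le2N\epsilon$. It follows that $\|\Theta-I\|_2=O(\gamma^{1/4})$ and
\[
\varrho(\Psi^1,S\Psi^0S^\top)=\varrho\big(\Theta^{-1},(I+L)(I+L)^\top\big)=O(\gamma^{1/4}).
\]
Since $T(\Sigma_1,S\Psi^0S^\top)x^1=Sd(x^0)$, Lemma~\ref{lem:root} gives $\E\|d(x^1)-Sd(x^0)\|^2=O(\sqrt\gamma)$.

\emph{From $x^1$ to $x^2$.} We have $x^2-x^1=[0;\xi_h-M\xi_g]$ and $\Sigma_1\succeq\diag\{0,\cov(\tilde h)\}$. Hence $\cov(x^2-x^1)\preceq O(\gamma)\Sigma_1$, and Theorem~\ref{thm:stab} applies to $\Sigma_1$ and $\Sigma_2$ with $\delta=O(\sqrt\gamma)$. By \eqref{split}, $\E\|d(x^2)-d(x^1)\|^2=O(\sqrt\gamma)$. The triangle inequality completes the proof.
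\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Put $m=n/2$, $\varepsilon^2=(1+p/n)/\theta$ and $\widehat P_k=\widehat U_k\widehat U_k^\top$. By symmetry it suffices to bound the loss on the second half. Matrices from the first half carry the superscript $(1)$, and expectations are conditional on that half.

By (A.2), $\|\widehat C_k\|_F^2+\|\widehat D_k\|_F^2\le\|\widehat X_k\|_F^2$, and $\E\|\widehat X_k\|_F^2\le2mr_k\|B_k\|_2^2$. The conditional expected loss is thus always $\lesssim1$. We may therefore assume that $N/n$ and $\varepsilon$ are below a small universal constant.

By (F1), outside an event of probability $\lesssim K/n$, we have for all $k$
\[
\|E_k^{(1)}\|_2\le\sigma(\sqrt p+2\sqrt m),\qquad F_k^{(1)}F_k^{(1)\top}\succeq mI/4 .
\]
The exceptional event contributes $\lesssim N/n$ to the risk, so we work outside it. The best rank-$r_k$ approximation satisfies $\|(I-\widehat P_k)Y_k^{(1)}\|_2\le\|E_k^{(1)}\|_2$. Hence $\|(I-\widehat P_k)B_kF_k^{(1)}\|_2\le2\|E_k^{(1)}\|_2$, and
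\begin{equation}\label{proj}
\|(I-\widehat P_k)B_k\|_2^2\lesssim\sigma^2(1+p/n)=\varepsilon^2\theta\sigma^2\le\varepsilon^2\|B_k\|_2^2 .
\end{equation}
It follows that $G_k=\widehat U_k^\top B_k$ satisfies $G_k^\top G_k\succeq\theta\sigma^2I/2$.

Put $\xi_k=G_k^{-1}\widehat U_k^\top e_k$ and $f'=f+\xi$. Then $0\prec\cov(\xi)\preceq(2/\theta)I$ and $\widehat P_ky_k=\widehat P_kB_kf_k'$. Let $R'=\cov(f')$. Let $F'$ and $\widehat R'$ be the sample matrix and sample covariance matrix of $f'$ on the second half. Since $\widehat P_kB_k$ has full column rank, (A.3) gives
\[
\widehat D_k-D_k=\widehat P_kB_k\big[T(\widehat R')F'-T(R)F\big]_k-(I-\widehat P_k)B_k\big[T(R)F\big]_k ,
\]
where $[\,\cdot\,]_k$ is the $k$th block of rows.

Insert $T(R')F'$ in the first bracket. Theorem~\ref{thm:stab}, fact (F1) and Lemma~\ref{lem:noise} with $\gamma=2/\theta$ give
\[
\frac1{mN}\E\|T(\widehat R')F'-T(R)F\|_F^2\lesssim\sqrt{N/n}+b .
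\]
By \eqref{proj}, the second term has mean square $\lesssim mr_k\varepsilon^2\|B_k\|_2^2$. The same bound holds for
\[
\widehat X_k-X_k=\widehat P_kE_k-(I-\widehat P_k)B_kF_k .
\]
Since $\widehat C_k-C_k=(\widehat X_k-X_k)-(\widehat D_k-D_k)$, summing over $k$ proves the theorem.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\noindent\hspace*{-1.5em}T.~W. Anderson and H.~Rubin. Statistical inference in factor analysis. In \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability}, volume 5, pages 111--150, 1956.

G.~Cox. Weak identification in a class of generically identified models with an application to factor models. Working paper, 2017.

K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume 1, pages 317--366, 2001.

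G.~Della Riccia and A.~Shapiro. Minimum rank and minimum trace of covariance matrices. \emph{Psychometrika}, 47(4):443--448, 1982.

Q.~Feng, M.~Jiang, J.~Hannig, and J.~S. Marron. Angle-based joint and individual variation explained. \emph{Journal of Multivariate Analysis}, 166:241--265, 2018.

M.~Gastpar and E.~Sula. Common information components analysis. arXiv:2002.00779, 2020.

I.~Gaynanova and G.~Li. Structural learning and integrative decomposition of multi-view data. \emph{Biometrics}, 75(4):1121--1132, 2019.

M.~M. Hasan, S.~Wei, and A.~Moharrer. Algebraic properties of Wyner common information solution under graphical constraints. arXiv:1901.06466, 2019.

J.~Liu, T.~A. Courtade, P.~Cuff, and S.~Verd\'u. Information-theoretic perspectives on Brascamp--Lieb inequality and its reverse. arXiv:1702.06260, 2017.

E.~F. Lock, K.~A. Hoadley, J.~S. Marron, and A.~B. Nobel. Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. \emph{Annals of Applied Statistics}, 7(1):523--542, 2013.

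P.-O. L\"owdin. On the non-orthogonality problem connected with the use of atomic wave functions in the theory of molecules and crystals. \emph{Journal of Chemical Physics}, 18:365--375, 1950.

P.~Massart. \emph{Concentration Inequalities and Model Selection}. Springer, 2007.

A.~Moharrer and S.~Wei. Algebraic properties of solutions to common information of Gaussian graphical models. In \emph{55th Annual Allerton Conference on Communication, Control, and Computing}, 2017.

J.~F. Nash. The bargaining problem. \emph{Econometrica}, 18(2):155--162, 1950.

T.~Niu and S.~Luo. High-dimensional heterogeneous factor-augmented generalized linear regression models for multi-view data. arXiv:2612.05216, 2026.

A.~Pajor. Metric entropy of the Grassmann manifold. In \emph{Convex Geometric Analysis}, MSRI Publications 34, pages 181--188, 1998.

C.~R. Rao. Estimation and tests of significance in factor analysis. \emph{Psychometrika}, 20:93--111, 1955.

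S.~Satpathy and P.~Cuff. Gaussian secure source coding and Wyner's common information. In \emph{IEEE International Symposium on Information Theory}, pages 116--120, 2015.

J.~Saunderson, V.~Chandrasekaran, P.~A. Parrilo, and A.~S. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. \emph{SIAM Journal on Matrix Analysis and Applications}, 33(4):1395--1416, 2012.

H.~Shu. D-CDLF: Decomposition of common and distinctive latent factors for multi-view high-dimensional data. arXiv:2407.00730, 2024.

H.~Shu, X.~Wang, and H.~Zhu. D-CCA: A decomposition-based canonical correlation analysis for high-dimensional datasets. \emph{Journal of the American Statistical Association}, 115(529):292--306, 2020.

H.~Shu, Z.~Qu, and H.~Zhu. D-GCCA: Decomposition-based generalized canonical correlation analysis for multi-view high-dimensional data. \emph{Journal of Machine Learning Research}, 23(169):1--64, 2022.

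X.~Song, Y.~Yang, and C.~Ma. Bias-corrected subspace intersection: Minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617, 2026.

L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

L.~Vandenberghe, S.~Boyd, and S.-P. Wu. Determinant maximization with linear matrix inequality constraints. \emph{SIAM Journal on Matrix Analysis and Applications}, 19(2):499--533, 1998.

A.~D. Wyner. The common information of two dependent random variables. \emph{IEEE Transactions on Information Theory}, 21(2):163--179, 1975.

Y.~Yang and C.~Ma. Estimating shared subspace with AJIVE: The power and limitation of multiple data matrices. arXiv:2501.09336, 2025.
\par\endgroup

\end{document}
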